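# Extended Maximum Likelihood Estimation in Tables Too Large to List: A Reduction to One Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in a log-linear model with an integer design matrix, the facial set and the first $k$ binary digits of every estimable natural parameter can be computed by solving polynomially many one-parameter estimation problems. The cells are never listed. We solve the one-parameter problems in polynomial time when the partition function is built from sums, products and Gram determinants. This gives a polynomial-time algorithm for the extended MLE in hierarchical models of bounded treewidth, for every pattern of zeros. Accurate evaluation of the likelihood does not suffice in general. We exhibit main-effects models, with exponentially large offsets, whose likelihood and margins are computable to any precision in polynomial time but whose MLE is #P-hard to compute.

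## 1 Introduction

This paper continues the study of algorithms for log-linear models begun by Fienberg and Rinaldo (2012a, 2012b), to which we refer as FR. They compute the extended maximum likelihood estimate (MLE) by finding the facial set and then maximizing the likelihood restricted to it. Their aim was to identify and estimate all the estimable parameters in large sparse tables.

Two obstacles to that aim remain. First, their procedures list the cells, whose number is exponential in the number of variables. Second, nearly maximizing the likelihood need not locate the estimate. In section 5.1 we give a model of treewidth at most five, with $O(k)$ variables and observations, in which a point can be within $2^{-2^{k-2}}$ of the maximum log-likelihood while an estimable log odds is wrong by $2^{k-1}\log 2$. We give an algorithm that overcomes both obstacles.

We first fix the setting. Each cell $i$ of a finite set $\mathcal I$ has a row $a_i\in\mathbb Z^d$ of the design matrix $A$ and a real offset $c_i$. The cell probabilities are
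$$p_i(\theta)=\exp(c_i+a_i^\top\theta-\psi(\theta)),\qquad \psi(\theta)=\log\sum_{i\in\mathcal I}\exp(c_i+a_i^\top\theta).$$
A multinomial sample of size $N$ with sufficient statistic $t\in\mathbb Z^d$ has log-likelihood $\ell(\theta)=t^\top\theta-N\psi(\theta)$. Other sampling schemes are discussed in section 4.3.

The facial set $\mathcal F$ consists of the cells whose rows lie on the smallest face of $\operatorname{conv}\{a_i\}$ containing $t/N$. Let $d_F$ be the dimension of that face. If $t/N$ lies outside the polytope, we put $\mathcal F=\varnothing$. Restricting the sum in $\psi$ to $\mathcal F$ defines $p^{\mathcal F}(\theta)$ and the extended log-likelihood $\ell_{\mathcal F}$. A set $J$ of $d_F$ coordinates is *identifying* if exactly one maximizer $\hat\theta$ of $\ell_{\mathcal F}$ is supported on $J$.

The **estimation problem** with accuracy $\varepsilon\in(0,1)$ asks for an integer vector $v$ such that $(Na_i-t)^\top v\le0$ for all $i$, with equality exactly on $\mathcal F$. If $\mathcal F\neq\varnothing$, it also asks for an identifying set $J$ and a rational $\theta$ supported on $J$ with
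$$\|\theta-\hat\theta\|_\infty\le\varepsilon,\qquad \max_{i\in\mathcal F}\,\bigl|\log p_i^{\mathcal F}(\theta)-\log p_i^{\mathcal F}(\hat\theta)\bigr|\le\varepsilon. \tag{1}$$

A **line search** takes rational $\theta$, $r$, $\varepsilon$ and an integer vector $u$. If $r\ge\max_i a_i^\top u$ or $r\le\min_i a_i^\top u$, it reports which. Otherwise it returns the maximizer of $sr-\psi(\theta+su)$ over $s\in\mathbb R$, to within $\varepsilon$. This is the estimation problem for the one-parameter model with design $Au$ and offsets $c+A\theta$.

A *size bound* is an integer $L\ge\max(d,2)$ such that $N$, $\|t\|_\infty$, $\log|\mathcal I|$ and all $\|a_i\|_\infty$ and $|c_i|$ are at most $2^L$. Running times count bit operations. We write poly for a fixed polynomial in $L$ and the lengths of the rational numbers at hand.

**Theorem 1.1.** *There is a deterministic algorithm that, given $N$, $t$, $\varepsilon$ and a size bound $L$, solves the estimation problem for any model with an integer design matrix, accessing the model only through line searches. The number of line searches, the lengths of their inputs and the remaining running time are polynomial in $L$ and $\log(1/\varepsilon)$.*

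To apply the theorem we need models in which line searches are tractable. A *sum-product-determinant program* is a sequence of functions $P_1,\dots,P_s$ of $\theta$, each of which has one of three forms:

- a term $w\exp(c+a^\top\theta)$, with $w>0$ and $c$ rational and $a$ integral;
- a determinant $\det\bigl(\sum_j\exp(c_j+a_j^\top\theta)\,g_jg_j^\top\bigr)$, with $c_j$ rational, $a_j$ integral, and rational vectors $g_j$ spanning their ambient space;
- the sum or the product of two earlier functions.

Expanding $P_s$, with the Cauchy–Binet formula for the determinants, gives a sum of positive terms. These are the cells of the model that the program describes.

**Theorem 1.2.** *For models given by sum-product-determinant programs, the estimation problem is solvable in deterministic time polynomial in the length of the program, the length of $(N,t)$ and $\log(1/\varepsilon)$.*

*In particular, consider a hierarchical model for $n$ variables with at most $k\ge2$ levels each, given with a tree decomposition of its interaction graph of width $w$. For every observed table, the running time is polynomial in $n$, $k^{w+1}$, $\log N$ and $\log(1/\varepsilon)$.*

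Unless $\mathrm P=\mathrm{NP}$, the line searches in theorem 1.1 cannot be replaced by evaluations of the likelihood and the margins.

**Theorem 1.3.** *To every Boolean formula in $n-1$ variables one can attach a main-effects model for $2n$ binary variables and a sample of size two, with the following properties.*

1. *The offsets are integers of $O(n)$ bits, each computable in polynomial time.*
2. *At any rational $\theta$, the value $\psi(\theta)$ and the logarithm of any marginal probability can be computed to within $2^{-k}$, in time polynomial in $k$ and the lengths of $\theta$ and the formula.*
3. *The MLE exists. For large $n$, computing $\hat\theta_1$ to within $n/2$ decides satisfiability, and computing it to within $8^{-n}$ counts the satisfying assignments.*

The algorithm of theorem 1.1 has two steps, summarized in Table 1.

1. **Facial set (section 2).** Line searches solve linear programs over the rows of $A$. This determines $\mathcal F$ and leaves a sum of exponentials to be minimized.

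2. **Successive freezing (section 3).** A nearly optimal point fits the largest terms of the sum accurately. We recover the exact rational subspace along which those terms are constant, and continue inside it. A line search is unaffected by constant terms, so it now responds to the remaining terms, however small they are.

**Table 1:** Pseudo-code for extended maximum likelihood estimation by line searches.

```
Input: N, t, L, accuracy, and a line search routine

Facial set
  compute v and J                                (section 2)
Successive freezing
  x = 0,  U = R^J
  while U is not {0}
      Z = integer basis of U
      y = near-minimizer of h                    (lemma 3.3)
      estimate the Hessian of h up to a scalar   (lemma 3.4)
      recover the exact projection Pi            (lemma 3.5)
      x = x + Z y,  U = range of Z Pi
  end
  return v, J and theta = N x
```

The polynomials in our bounds have high degree, and we make no claim of practical efficiency.

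### Relation to Earlier Work

Singh and Vishnoi (2014) and Straszak and Vishnoi (2019) maximize the likelihood over exponentially many cells, given a routine for the partition function. They need, respectively, a bound on the distance of $t/N$ from the boundary and a bound on the facet coefficients. Bürgisser et al. (2020) treat listed cells by interior-point methods, Richardson et al. (2023) treat bounded treewidth, and Dadush and Ramachandran (2024) treat frame scaling, a determinantal case. Their guarantees concern the objective value or additive errors in probabilities and margins. In the terminology of Etessami and Yannakakis (2010), these are weak approximations of $\hat\theta$, whereas (1) is a strong one.

Hochbaum and Shanthikumar (1990) locate minimizers of separable convex functions, in time polynomial in the number of terms and in the largest subdeterminant. Both can be exponential here. Wang et al. (2019) approximate facial sets of large hierarchical models. We know of no earlier polynomial bound for (1) in models of bounded treewidth.

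Several of our ingredients have precedents. Fixing the dominant terms first resembles the computation of the nucleolus (Maschler et al., 1979; Könemann and Toth, 2020) and the layered steps of Vavasis and Ye (1996). Dimension reduction by rounding is used by Grötschel et al. (1988) and Jiang (2022) for problems with rational solutions. Karabag et al. (2021) recover gradient directions from signs of directional derivatives. Eck and Geyer (2021) use nearly null eigenvectors of the Fisher information to find the face, and we use them inside the face.

## 2 Identification of the Facial Set

Let $B$ have rows $b_i=Na_i-t$, and set
$$g(x)=\sum_{i\in\mathcal I}\exp(c_i+b_i^\top x). \tag{2}$$
Then $\ell(Nx)=-N\log g(x)$. Up to sign and offsets, $g$ has the form of the function (8) in FR (2012b). Minimizing $g(x+su)$ over $s$ is the line search with base point $Nx$, direction $Nu$ and $r=t^\top u$. Rational directions are handled by clearing denominators.

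We will need a bound on the solution $s^*$ of a line search. Write $z_i=c_i+a_i^\top\theta$ and let $D$ be the denominator of $r$. The number $s^*$ minimizes $\sum_i\exp(z_i+s(a_i^\top u-r))$. One of the slopes $a_i^\top u-r$ is at least $1/D$ and another is at most $-1/D$. Comparison with $s=0$ gives
$$|s^*|\le D\bigl(2\max_i|z_i|+\log|\mathcal I|\bigr)\le2^{\mathrm{poly}}. \tag{3}$$

**Lemma 2.1.** *The vector $v$ and an identifying set $J$ can be found in polynomial time from line searches. Moreover, no nonzero $x$ supported on $J$ satisfies $B_{\mathcal F}x\le0$.*

*Proof.* Bisection over half-integer values of $r$ computes $\max_i a_i^\top u$ for any integer $u$. Given an integer vector $u_0$, apply this to $u=M^du_0+(1,M,\dots,M^{d-1})$ with $M=2^{L+2}$. The balanced base-$M$ digits of the answer reveal a row maximizing $a_i^\top u_0$.

We therefore have a separation routine for the cone $\mathcal K=\{v:Bv\le0\}$. Theorem A.2, applied to $\mathcal K\cap[-1,1]^d$, gives affinely independent points spanning its affine hull. Their average, scaled to be integral, is a point $v$ in the relative interior of $\mathcal K$.

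If $t/N$ is outside the polytope, then $Bv<0$, which one more maximization detects. Otherwise, the vectors in $\mathcal K$ expose precisely the faces containing $t/N$. Hence $\mathcal F=\{i:b_i^\top v=0\}$ and $\operatorname{span}\mathcal K=\ker B_{\mathcal F}$. Choose $J$ so that $\mathbb R^J$ is complementary to this kernel.

If $B_{\mathcal F}x\le0$, then $x+\lambda v\in\mathcal K$ for large $\lambda$, and so $B_{\mathcal F}x=0$. This proves the last claim. It follows that the sum $g_{\mathcal F}$ of the terms of (2) indexed by $\mathcal F$ is coercive and strictly convex on $\mathbb R^J$. Thus $J$ is identifying. ■

**Lemma 2.2.** *The minimizer of $g_{\mathcal F}$ on a rational line in $\mathbb R^J$ can be found to any given accuracy by one line search of polynomial length.*

*Proof.* Let $u\in\mathbb Z^J$ be nonzero, and let $s^*$ minimize $\phi(s)=g_{\mathcal F}(x+su)$. By (3), applied to $\mathcal F$, all the exponents $c_i+b_i^\top(x+su)$ have absolute value at most some $E=2^{\mathrm{poly}}$ when $|s-s^*|\le1$. On that interval $\phi''\ge e^{-E}$, so
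$$\phi(s^*\pm\varepsilon)\ge\phi(s^*)+\varepsilon^2e^{-E}/2.$$
The convex function $s\mapsto g(x+\lambda v+su)$ is at least $\phi$. Since $b_i^\top v\le-1$ off $\mathcal F$, it exceeds $\phi$ at $s^*$ by at most $|\mathcal I|e^{E-\lambda}$. For a suitable $\lambda=2^{\mathrm{poly}}$, its minimizer is therefore within $\varepsilon$ of $s^*$. ■

## 3 Locating the Maximizer of the Extended Log-Likelihood

In this section we discard the cells outside $\mathcal F$ and the coordinates outside $J$. For the analysis, we also merge cells with equal rows. Then $B$ has full column rank $q=d_F$, which we may assume positive. It has at most $2^{\mathrm{poly}(L)}$ rows, its entries are at most $2^{2L+1}$ in absolute value, and $|c_i|\le2^{L+1}$. Let $\hat x=\hat\theta/N$ be the minimizer of $g$.

### 3.1 Bounds That Do Not Depend on the Fitted Values

For an integer matrix $C$, let $\mathcal R(C)$ be its column range, and let $\Delta(C)$ be the maximum of $1$ and the absolute values of its minors. The next lemma rests on the bound for weighted projections due to Dikin (1974), Stewart (1989) and Ben-Tal and Teboulle (1990).

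**Lemma 3.1.** *Let $C$ be an integer matrix with at most $q$ columns. Let $m,m'$ be positive vectors with $C^\top m=C^\top m'$ and $\log m'-\log m\in f+\mathcal R(C)$. Then*
$$\|\log m'-\log m\|_\infty\le(1+q\Delta(C))\,\|f\|_\infty.$$

*Proof.* We may assume that $C$ has full column rank. Put $\xi=\log m'-\log m$. By the mean value theorem, $m'-m=D\xi$ for a positive diagonal matrix $D$. Let $P=C(C^\top DC)^{-1}C^\top D$. Then $P\xi=0$ and $P(\xi-f)=\xi-f$, so $\xi=f-Pf$.

By Cramer's rule and the Cauchy–Binet formula, $Pf$ is a convex combination of the vectors $CC_S^{-1}f_S$. Here $S$ ranges over the row bases of $C$, with weights proportional to $\det(C_S)^2\prod_{i\in S}D_{ii}$. Each entry of $CC_S^{-1}$ is a ratio of minors, so $\|Pf\|_\infty\le q\Delta(C)\|f\|_\infty$. ■

Call a subspace $U\subseteq\mathbb R^q$ a *flat* if it is the kernel of a set of rows of $B$. Its *integer basis* $Z$ is its reduced column echelon basis multiplied by the least common denominator. This basis can be computed from any rational spanning set of $U$. Its entries are bounded by $\Delta(B)$, by Cramer's rule. It contains a positive integer multiple of the identity matrix, so $\|y\|_\infty\le\|Zy\|_\infty$.

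Fix an integer $\Gamma=2^{\mathrm{poly}(L)}\ge2^{10L}$ such that the following hold for every flat, where $B'=BZ$ has rows $b_i'$.

- **(G1)** The number of rows of $B$, the sum of the absolute entries of $Z$, and $8\sum_i\|b_i'\|_1^3$ are at most $\Gamma$.
- **(G2)** $1+q\Delta(B')\le\Gamma$.
- **(G3)** For every set $S$ of independent rows, $B'_SB_S'^\top$ has determinant at most $\Gamma$ and all eigenvalues at least $1/\Gamma$.

Hadamard's inequality gives such a $\Gamma$, depending only on $L$. The eigenvalue bound uses the fact that the determinant in (G3) is a positive integer.

By lemma 2.1 the polyhedron $\{x:Bx\le\mathbf 1\}$ is bounded, and by (G2) its vertices have sup norm at most $\Gamma$. Hence $\|x\|_\infty\le\Gamma\max_ib_i^\top x$ for all $x$. From $g(\hat x)\le g(0)$ we get $\max_ib_i^\top\hat x\le2^{L+2}+\log\Gamma\le\Gamma$. Therefore
$$\|\hat x\|_\infty\le\Gamma^2. \tag{4}$$

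### 3.2 Minimizing the Active Part of the Sum

Fix a rational point $x$ and a flat $U$ of dimension $n\ge1$. Call a cell *active* if $b_i'\ne0$, and define
$$h(y)=\log\sum_{i\text{ active}}\exp(c_i+b_i^\top x+b_i'^\top y),\qquad y\in\mathbb R^n.$$
We cannot evaluate $h$, and we do not know which cells are active. However, $g(x+Zy)=\text{constant}+e^{h(y)}$. So $h$ has a unique minimizer $y^*$, and lemma 2.2 lets us minimize $h$ along rational lines.

The first three derivatives of $h$ are cumulants of the $b_i'$. By (G1), as multilinear forms on the unit ball of the sup norm, they are bounded by $\Gamma$.

Let $\|u\|_\infty\le1$. Minimize $h(y+su)$ to within $\delta/\Gamma$. If the answer is nonnegative, then $\nabla h(y)^\top u\le\delta$. If it is negative, then $\nabla h(y)^\top u\ge-\delta$. We call this a *sign test with tolerance $\delta$*. For $u=0$ both statements hold. The next lemma converts such tests into ratios.

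**Lemma 3.2.** *Let $0<\delta<1$ and $\alpha_1,\dots,\alpha_k\in[-\delta,\Gamma]$. Suppose that, for any $j\ne l$ and rational $\beta\in[0,1]$, a test returns a true statement among*
$$\beta^2\alpha_j\le\alpha_l+\delta\qquad\text{and}\qquad\beta^2\alpha_j\ge\alpha_l-\delta.$$
*Then $O(k\log(\Gamma/\delta))$ tests give an index $j$ and a vector $w\in[0,1]^k$, with $w_j=1$, such that $|\alpha_l-w_l\alpha_j|\le(k+1)\delta$ for all $l$.*

*Proof.* A knockout tournament with $\beta=1$ gives $j$ such that $\alpha_j\ge\alpha_l-k\delta$ for all $l$. For each $l\ne j$, start from $[\beta_0,\beta_1]=[0,1]$ and bisect, maintaining
$$\beta_0^2\alpha_j\le\alpha_l+k\delta,\qquad \beta_1^2\alpha_j\ge\alpha_l-k\delta.$$
Stop when $(\beta_1^2-\beta_0^2)\Gamma\le\delta$, and put $w_l=\beta_0^2$. ■

**Lemma 3.3.** *Given an integer $R\ge\|y^*\|_\infty+1$ and $\eta\in(0,1)$, line searches give in polynomial time a point $y\in[-R,R]^n$ with $h(y)\le h(y^*)+\eta$. Its coordinates are dyadic, with length polynomial in $L$ and $\log(R/\eta)$.*

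*Proof.* Put $\delta=\eta/(8Rn(n+2))$. At a point $y$, sign tests give $\sigma_l\in\{\pm1\}$ with $\alpha_l=\sigma_l\partial_lh(y)\ge-\delta$. Sign tests in the directions $\beta^2\sigma_je_j-\sigma_le_l$ supply the comparisons required by lemma 3.2. Restoring the signs, we obtain $w$ with $\|w\|_\infty=1$ and
$$\|\nabla h(y)-\alpha w\|_\infty\le(n+2)\delta,\qquad\alpha=\max(\alpha_j,0).$$
By convexity, for $y,y'\in[-R,R]^n$,
$$w^\top(y'-y)\ge0\quad\Longrightarrow\quad h(y)\le h(y')+\eta/4. \tag{5}$$

Run the ellipsoid method of theorem A.1. At centers inside the box use this $w$, and at centers outside it use the normal of a violated side. Some cut removes a point $y'$ of the cube of radius $\eta/(4\Gamma)$ about $y^*$. That cut is made at a center $y$ inside the box, and (5) gives $h(y)\le h(y^*)+\eta/2$.

We do not know which of the $T$ centers inside the box has this property. We therefore visit them in order, keeping a current point. At each center, replace the current point by an approximate minimizer on the segment joining the two, rounded to a dyadic grid in the box. With total error at most $\eta/(2T\Gamma)$ in sup norm, the new value exceeds the smaller of the two old values by at most $\eta/(2T)$. The final point is as required. ■

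### 3.3 Detecting the Dominant Cells

Let $p$ and $p^*$ be the probability vectors on the active cells proportional to the terms of $e^{h(y)}$ and $e^{h(y^*)}$. Since $\sum_ip_i^*b_i'=0$, the Hessian at $y^*$ is $H=\sum_ip_i^*b_i'b_i'^\top$. Set
$$\Lambda=\Gamma^5,\qquad\rho=\varepsilon\Lambda^{-3L-5},$$
and take $y$ from lemma 3.3 with $\eta=\rho^4/2$. We have
$$\log(p_i/p_i^*)=b_i'^\top(y-y^*)-h(y)+h(y^*). \tag{6}$$
Averaging under $p^*$ shows that the Kullback–Leibler divergence $\sum_ip_i^*\log(p_i^*/p_i)$ equals $h(y)-h(y^*)$. Pinsker's inequality then gives
$$\|p-p^*\|_1\le\rho^2. \tag{7}$$
Matrix norms below are spectral norms.

**Lemma 3.4.** *Line searches give in polynomial time a rational symmetric matrix $\tilde H$ such that $\|\tilde H-H/\alpha\|\le\Gamma^3\rho$ for some $\alpha\in[1/\Gamma,\Gamma]$.*

*Proof.* Let $u,u'$ lie in the unit ball of the sup norm. By (7) and (G1), both $|\nabla h(y)^\top u'|$ and $|u^\top(\nabla^2h(y)-H)u'|$ are at most $\Gamma\rho^2$. Taylor's formula gives
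$$|\nabla h(y+\rho u)^\top u'-\rho\,u^\top Hu'|\le2\Gamma\rho^2.$$
Write $Q(u)=u^\top Hu$. For $u=(u_1+u_2)/2$ and $u'=(u_1-u_2)/2$, we have $4u^\top Hu'=Q(u_1)-Q(u_2)$. A sign test with tolerance $\Gamma\rho^2$ thus compares $Q(u_1)$ and $Q(u_2)$ with tolerance $\delta=12\Gamma\rho$.

Since $Q(\beta u)=\beta^2Q(u)$, lemma 3.2 applies to the at most $L^2$ numbers $Q((e_j+e_l)/2)$, $j\le l$. It approximates each of them, to within $2L^2\delta$, by a known multiple of one of them, which we call $\alpha$. The identity
$$H_{jl}=2Q\bigl((e_j+e_l)/2\bigr)-\bigl(Q(e_j)+Q(e_l)\bigr)/2$$
yields $\tilde H$ with $\|H-\alpha\tilde H\|\le6L^3\delta\le\Gamma^2\rho$.

Clearly $\alpha\le\Gamma$. The active rows are nonzero integer vectors, so $\operatorname{tr}H\ge1$. Hence $\alpha\ge1/L-2L^2\delta\ge1/\Gamma$. ■

An approximate subspace would not serve for the next stage, because along it the large terms would still vary and could hide the small ones. Integrality lets us recover the subspace exactly.

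**Lemma 3.5.** *From $\tilde H$ one can compute in polynomial time the exact orthogonal projection $\Pi$ onto $\ker B'_S$, for some nonempty set $S$ of independent active rows such that*
$$|b_i'^\top(y-y^*)|\le\rho\qquad\text{for all }i\in S. \tag{8}$$

*Proof.* Put $\omega_i=p_i^*/\alpha$. Choose a basis among the active rows greedily, in decreasing order of $\omega_i$. Let its weights be $\omega_{(1)}\ge\dots\ge\omega_{(n)}$, and put $\omega_{(n+1)}=0$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $H/\alpha$ satisfy
$$\omega_{(j)}/\Gamma\le\lambda_j\le\Gamma\omega_{(j)}. \tag{9}$$
For the lower bound, keep only the first $j$ greedy rows and use (G3). For the upper bound, the rows in the span of the first $j-1$ greedy rows contribute a matrix of rank $j-1$. By (G1), the other rows contribute trace at most $\Gamma\omega_{(j)}$.

The $n+1$ intervals $[\tau/\Lambda,\tau\Lambda]$ with $\tau=\Lambda^{-3},\Lambda^{-6},\dots,\Lambda^{-3(n+1)}$ are disjoint. Using Sturm sequences, find one that contains no eigenvalue of $\tilde H$. Let $k$ be the number of eigenvalues above it. We have $\|\tilde H-H/\alpha\|\le\tau/\Lambda$, and $k\ge1$ because $\lambda_1\ge\omega_{(1)}\ge\Gamma^{-2}$. By (9),
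$$\omega_{(k)}\ge\frac{\tau\Lambda}{2\Gamma},\qquad\omega_{(k+1)}\le\frac{2\Gamma\tau}{\Lambda}.$$

Let $S$ consist of the first $k$ greedy rows. Let $H_1$ be the part of $H/\alpha$ contributed by the rows in their span. Its kernel is $\ker B'_S$, its nonzero eigenvalues are at least $\tau\Lambda/(2\Gamma^2)$, and
$$\|\tilde H-H_1\|\le\Gamma\omega_{(k+1)}+\tau/\Lambda\le3\Gamma^2\tau/\Lambda\le\tau/2.$$
Thus $\|\tau(\tau I+H_1)^{-1}-\Pi\|\le2\Gamma^2/\Lambda$. By the resolvent identity,
$$\|\tau(\tau I+\tilde H)^{-1}-\Pi\|\le8\Gamma^2/\Lambda<1/(2\Gamma^2).$$
The entries of $\Pi=I-B_S'^\top(B'_SB_S'^\top)^{-1}B'_S$ have denominators at most $\Gamma$, by (G3). Distinct fractions of this kind differ by at least $\Gamma^{-2}$. Theorem A.3 therefore recovers $\Pi$ from the known matrix $\tau(\tau I+\tilde H)^{-1}$.

Finally, for $i\in S$ we have $p_i^*=\alpha\omega_i\ge\tau\ge4\rho$. By (7), $|\log(p_i/p_i^*)|\le\rho/2$, and (6) gives (8). ■

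**Remark.** The algorithm obtains $\Pi$ without finding any cell of $S$. The threshold $\tau$ is relative to the total mass of the active cells, so the precision required does not depend on how small that mass is.

### 3.4 Proof of Theorem 1.1

Run the loop of Table 1. One stage replaces $(x,U)$ by
$$x_+=x+Zy,\qquad U_+=\mathcal R(Z\Pi)=U\cap\ker B_S.$$
The subspace $U_+$ is a flat of smaller dimension. Hence there are at most $q$ stages, and the same $\Gamma$ serves for all of them.

Let $x^*=x+Zy^*$ minimize $g$ on $x+U$, and let $x_+^*$ minimize $g$ on $x_++U_+$. Put $e=(I-\Pi)(y-y^*)$. By (8) and (G3), $\|e\|_2\le\sqrt{\Gamma L}\,\rho\le\Gamma\rho$, and so $\|B'e\|_\infty\le\Gamma^2\rho$. Also,
$$x_+^*-x^*\in Ze+U_+.$$
Let $Z_+$ be the integer basis of $U_+$. By optimality, the positive vectors $\exp(c+Bx^*)$ and $\exp(c+Bx_+^*)$ are both annihilated by $(BZ_+)^\top$. Lemma 3.1, with $C=BZ_+$ and $f=B'e$, gives
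$$\|B(x_+^*-x^*)\|_\infty\le\Gamma^3\rho.$$

Initially $x^*=\hat x$. Summing over the stages and using (G3), we have throughout the run
$$\|B(x^*-\hat x)\|_\infty\le\Gamma^4\rho,\qquad\|x^*-\hat x\|_\infty\le\Gamma^5\rho. \tag{10}$$
At termination $U=\{0\}$, so $x=x^*$. The error in $\theta=Nx$ is at most $\Gamma^6\rho\le\varepsilon$. The error in each log probability is at most $2\Gamma^4\rho\le\varepsilon$. This proves (1).

It remains to bound the lengths of the numbers. By (4) and (10), $\|y^*\|_\infty\le\|x^*-x\|_\infty\le\|x\|_\infty+\Gamma^2+1$. We may thus take $R=\lceil\|x\|_\infty\rceil+\Gamma^2+2$ in lemma 3.3. Then $\|x_+\|_\infty\le\|x\|_\infty+\Gamma R$, so $R\le2^{\mathrm{poly}(L)}$ in all of the at most $L$ stages. Each $y$ is dyadic of polynomial length and each $Z$ is integral, so $x$ also has polynomial length. ■

## 4 Line Searches in Large Tables

Fix $\theta$ and an integer vector $u$. Let $E$ and $V$ be the mean and variance of $X=a_i^\top u$ under $p(\theta)$. The variance can be doubly exponentially small. In that case polynomially many digits of $E$ do not determine the solution of a line search. We will instead compute $E$ with an error that is small relative to $V$.

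A *float* is a number $j2^l$, with both integers $j$ and $l$ written in binary. Products and quotients of floats, and exponentials of rationals, can be computed to relative error $\zeta$ in time polynomial in their lengths and $\log(1/\zeta)$.

The same holds for a sum of a bounded number of floats of either sign. Compare the two terms of largest absolute value. If the first exceeds the second by a large enough multiple of $1/\zeta$, return it. Otherwise add the two exactly and repeat.

A *mean routine* returns in polynomial time a number $\tilde E$, stored as an integer plus a float, such that
$$|\tilde E-E|\le\zeta V. \tag{11}$$

**Lemma 4.1.** *A mean routine, together with the values of $\min_ia_i^\top u$ and $\max_ia_i^\top u$, gives a polynomial-time line search.*

*Proof.* Assume that $r$ lies strictly between the two values, and let $D$ be their difference. Along $\theta+su$ we have $E'(s)=V(s)$. Also $|V'(s)|\le DV(s)$, since $V'$ is the third central moment. For $\varepsilon\le1/D$ it follows that $|E(s\pm\varepsilon)-E(s)|\ge\varepsilon V(s)/3$.

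Take $\zeta=\varepsilon/3$. Then $\tilde E(s)\ge r$ implies $s^*\le s+\varepsilon$, and $\tilde E(s)<r$ implies $s^*\ge s-\varepsilon$. Bisection of the interval (3) locates $s^*$ to within $2\varepsilon$ in polynomially many steps. ■

### 4.1 Determinants

**Lemma 4.2.** *A determinant of the form allowed in a program can be evaluated to relative error $\zeta$ in polynomial time, and it has a mean routine.*

*Proof.* Let $G$ have columns $g_j$. Put $z_j=c_j+a_j^\top\theta$ and $\gamma_j=a_j^\top u$, and write $z(S)$ and $\gamma(S)$ for sums over $j\in S$. The cells are the column bases $S$. They have weights $\det(G_S)^2e^{z(S)}$, and $X=\gamma(S)$.

The greedy algorithm finds a basis $S_0$ maximizing $z(S)$. Let $G'=G_{S_0}^{-1}G$, with rows indexed by $S_0$. If $G'_{lj}\ne0$, exchanging $l$ for $j$ gives a basis, so $z_j\le z_l$. Hence the matrix
$$Y_{lj}=G'_{lj}\,e^{(z_j-z_l)/2}$$
has entries bounded by $2^{\mathrm{poly}}$. The probability of $S$ is $\det(Y_S)^2/M$, where $M=\det(YY^\top)$ lies between $1$ and $2^{\mathrm{poly}}$. The determinant to be evaluated equals $\det(G_{S_0})^2e^{z(S_0)}M$. Computing $Y$ to small absolute error gives it to small relative error.

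Call an entry $Y_{lj}$ *crossing* if $\gamma_l\ne\gamma_j$. Let $Y_0$ be $Y$ with its crossing entries set to zero. By the Leibniz formula,
$$\det((Y_0)_S)=0\qquad\text{whenever }\gamma(S)\ne\gamma(S_0). \tag{12}$$
If $Y=Y_0$, then $X$ is constant and we return $\gamma(S_0)$. Otherwise choose a power of two, $\delta$, such that the largest absolute value of a crossing entry lies in $[\delta/4,\delta]$. Write $Y=Y_0+\delta Y_1$.

The exchange corresponding to that entry gives a basis of probability at least $\delta^2/(16M)$ on which $X\neq\gamma(S_0)$. The basis $S_0$ has probability $1/M$. Therefore
$$V\ge\delta^2/(16M^2). \tag{13}$$
By (12), there is a polynomial $\Phi$ such that
$$\sum_S\bigl(\gamma(S)-\gamma(S_0)\bigr)\det\bigl((Y_0+\tau Y_1)_S\bigr)^2=\tau^2\Phi(\tau),$$
where $S$ ranges over all column sets of size $|S_0|$. Then $E=\gamma(S_0)+\delta^2\Phi(\delta)/M$.

For any matrix $Y$, the sum $\sum_S\gamma(S)\det(Y_S)^2$ is the coefficient of $\lambda$ in $\det(Y(I+\lambda\operatorname{diag}\gamma)Y^\top)$. After rounding $Y_0$ and $Y_1$, keeping their zero entries, we can thus compute the coefficients of $\Phi$ by interpolation.

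As a polynomial in $\delta$ and the entries of $Y_0$ and $Y_1$, the quantity $\Phi(\delta)$ has polynomial degree, and the absolute values of its coefficients sum to at most $2^{\mathrm{poly}}$. Rounding to polynomially many digits therefore gives $\Phi(\delta)/M$ to within $\zeta/(16M^2)$. Multiplying by the float $\delta^2$ and using (13) proves (11). ■

### 4.2 Sums and Products

**Lemma 4.3.** *Every sum-product-determinant program has a mean routine.*

*Proof.* All the values $P_j(\theta)$ can be computed to small relative error, because the program involves no subtraction. Each $P_j$ defines its own integer random variable $X$, with mean $E$ and variance $V$. We compute these means in order, with working accuracy $\zeta_0$. A term has an exact integer mean, and lemma 4.2 handles the determinants.

Suppose that the two operands of a sum or product have computed means with $|\tilde E_l-E_l|\le\kappa V_l$, for $l=1,2$. For a product, means and variances add. So $\bar E=\tilde E_1+\tilde E_2$ has error at most $\kappa V$.

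For a sum, $X$ is a mixture of $X_1$ and $X_2$ with weights $\pi$ and $1-\pi$. Label the operands so that $\pi\le2/3$, and take $X_1$ and $X_2$ independent. Then $V\ge\pi V_1+(1-\pi)V_2$. Since $X_1-X_2$ is an integer, we also have
$$V\ge\pi(1-\pi)\,\mathbb E(X_1-X_2)^2\ge\tfrac{\pi}{3}\,\mathbb E|X_1-X_2|\ge\tfrac{\pi}{3}|E_1-E_2|.$$
Let $\tilde\pi$ be a float approximating $\pi$ to relative error $\zeta_0\le1/2$, and put $\bar E=\tilde\pi\tilde E_1+(1-\tilde\pi)\tilde E_2$. Since $0\le\tilde\pi\le2\pi$ and $0\le1-\tilde\pi\le2(1-\pi)$,
$$|\bar E-E|\le2\kappa\bigl(\pi V_1+(1-\pi)V_2\bigr)+\zeta_0\pi|E_1-E_2|\le(2\kappa+3\zeta_0)V.$$

In both cases $\bar E$ is a formal sum of at most six floats, which must now be shortened. For $j=\lfloor E\rfloor$, integrality gives $\mathbb E[(X-j)(X-j-1)]\ge0$. This implies $\operatorname{dist}(E,\mathbb Z)\le2V$. As long as $2\kappa+3\zeta_0\le1$, we thus have $\operatorname{dist}(\bar E,\mathbb Z)\le3V$.

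Find an integer $j'$ within $2/3$ of $\bar E$. Then $|\bar E-j'|\le2\operatorname{dist}(\bar E,\mathbb Z)\le6V$. Store $j'$ together with a float approximating $\bar E-j'$ to relative error $\zeta_0$. This adds an error of at most $6\zeta_0V$.

Each step therefore replaces $\kappa$ by at most $2\kappa+9\zeta_0$. After $s$ steps, $\kappa\le10\cdot2^s\zeta_0$. Taking $\zeta_0=2^{-s}\zeta/100$ proves (11), and all stored numbers have polynomial length. ■

*Proof of Theorem 1.2.* Bounds on the rows, the offsets and the logarithm of the number of cells grow by at most a constant factor at each step of a program. So there is a size bound $L$ polynomial in the input length.

The extreme values of $a_i^\top u$ are found by the greedy algorithm for determinants, by comparison for sums and by addition for products. Lemmas 4.1 and 4.3 give a polynomial-time line search, and theorem 1.1 applies.

For a hierarchical model, variable elimination along the tree decomposition is a program of sums and products whose expansion has one term for each cell. Its length is polynomial in $n$ and $k^{w+1}$. ■

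### 4.3 Other Sampling Schemes

Under Poisson sampling, if the model contains the constant term, the fitted means are $N$ times the multinomial fitted probabilities. Theorem 1.2 then applies directly.

The theorem also covers some conditional Poisson schemes in which the fixed statistic is not a cut. Suppose that a table $\mathbf n$ with listed cells is conditioned on $\mathrm V^\top\mathbf n=b$, where $\mathrm V$ is a nonnegative integer matrix with no zero row. Regard each admissible table as one cell, with row $A^\top\mathbf n$ and weight $1/\prod_in_i!$, and take $N=1$.

Recursion on the partial sums of $\mathrm V^\top\mathbf n$ gives a program of length polynomial in the input length and $\prod_j(b_j+1)$. The extended conditional MLE is therefore computable in polynomial time when the number of constraints is bounded and $b$ is written in unary. The integrality assumption (A2) of FR (2012a) is not needed.

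Conditional logistic regression with rational covariates is covered as well, since its partition function is a product of elementary symmetric polynomials. By the matrix-tree theorem, so are log-linear models on the spanning trees of a graph with integer edge features.

## 5 Limits of Likelihood Evaluation

### 5.1 A Flat Likelihood of Bounded Treewidth

The next result shows that a guarantee on the likelihood may need exponentially many digits before it implies (1), even without offsets. Exponential growth in three-way tables is known from De Loera and Onn (2006) and Franks and Reibenbach (2021). Here the number of levels stays bounded.

**Proposition 5.1.** *For every $k\ge2$ there is a hierarchical model without offsets, of treewidth at most five, with $3(k+1)$ variables having $O(1)$ levels each, and a sample of size $O(k)$, with the following property. Some $\theta$ satisfies $\ell_{\mathcal F}(\theta)\ge\max\ell_{\mathcal F}-2^{-2^{k-2}}$, while the log odds of two cells of $\mathcal F$ differs from its MLE by $2^{k-1}\log2$.*

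*Proof.* Consider the equations $x_l=x_l'$ and $x_l+x_l'=x_{l+1}$, for $0\le l<k$. Their solutions are the multiples of $x_l=x_l'=2^l$.

Fix an oriented triangulated sphere with three marked triangles that are disjoint and joined by no edge. Take one copy for each unknown, and remove the interior of one marked triangle for each equation containing that unknown. For each equation, glue the boundaries of the corresponding holes together, with orientations given by the signs of the coefficients.

The result is a simplicial complex with $O(k)$ simplices. A real $2$-chain is a cycle exactly when it is constant on each copy and the constants solve the equations.

A *flag* is a triple consisting of a vertex, an edge containing it and a triangle containing that edge. Each flag orients its triangle. Consider a real table supported on the flags. Its vertex–triangle and edge–triangle margins vanish exactly when it records the oriented coefficients of a $2$-chain. Its vertex–edge margin is then the boundary of that chain. Thus the tables with three vanishing margins are the multiples of one table $u$, which takes both values $\pm2^l$ on the copies with index $l$.

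We next encode the flags by variables with few levels. Assign each simplex to the least index $l$ of a copy containing it. Incident simplices have indices differing by at most one. Code a simplex of index $l$ by a string with positions $0,\dots,k$, carrying its name at position $l$, the symbol $<$ before it and the symbol $>$ after it. A flag gives three strings, hence $3(k+1)$ variables, whose levels are the symbols that occur. The model has all two-factor interactions between variables whose positions differ by at most one. Its treewidth is at most five.

Suppose that every interacting pair of values in some cell also occurs in a flag. The pairs within each string force that string to be a valid code. The pairs between strings force the indices of the three simplices to differ by at most one, and then force the simplices to be incident. So the cell is itself a flag.

On the flags, every marginal indicator of the model depends on at most two of the three simplices. Conversely, the indicator of each incident pair is a marginal indicator. Hence the tables on the flags whose model margins vanish are again the multiples of $u$.

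Let $n_i=0$ on two flags $i_1,i_2$ with $u_i=1$. Let $n_i=2$ on one flag with $u_i=2^k$, and $n_i=1$ on the other flags. All remaining cells are empty. For small $s>0$, the table $\mathbf n+su$ is positive on every flag, so $\mathcal F$ is the set of flags.

The fitted table is $\mathbf n+su$ for some $s>0$, and its logarithm is orthogonal to $u$. Since $u_i\log(1+su_i)\ge0$,
$$0=\sum_{i\in\mathcal F}u_i\log(n_i+su_i)\ge2\log s+2^k\log2.$$
Thus $s\le2^{-2^{k-1}}$.

The vector $e_{i_1}-e_{i_2}$ is orthogonal to $u$, so it lies in $\mathcal R(A_{\mathcal F})$. Moving a distance $\tau$ along it changes the log odds of $i_1$ and $i_2$ by $2\tau$. It lowers $\ell_{\mathcal F}$ by
$$N\log\bigl(1+s(e^\tau+e^{-\tau}-2)/N\bigr)\le se^\tau.$$
Take $\tau=2^{k-2}\log2$. ■

### 5.2 Proof of Theorem 1.3

We hide the satisfying assignments in one layer of the cube, a device familiar from oracle lower bounds for matroids (Jensen and Korte, 1982).

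Let $n\ge2$. The cells are the vectors $y\in\{0,1\}^{2n}$, with rows $a_y=y$. The *level* of $y$ is $\nu(y)=\sum_jy_j-n$. Let $\mathcal Y$ consist of the cells $(x,\mathbf 1-x,1,1)$ for which $x$ satisfies the formula. These cells have level $1$. With $W=8^n$, define
$$c_y=\begin{cases}-2W|\nu(y)|&\text{if }|\nu(y)|\ne1,\\-3W&\text{if }|\nu(y)|=1\text{ and }y\notin\mathcal Y,\\-3W+4n&\text{if }y\in\mathcal Y.\end{cases}$$
The sample consists of two complementary cells of level $0$. Part 1 is clear.

*Part 2.* Put $m_y=\exp(c_y+\theta^\top y)$. The sum of $m_y$ over the levels other than $\pm1$ is a positive combination of elementary symmetric polynomials, which can be evaluated with floats. On each of the levels $\pm1$, we add a single cell maximizing $\theta^\top y$.

Any other cell $y$ on those two levels has coordinates $j,l$ with $y_j=1$, $y_l=0$ and $\theta_l\ge\theta_j$. The offsets of $y-e_j$ and $y+e_l$ sum to $-4W$. Hence
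$$m_y\le e^{4n-W}\sqrt{m_{y-e_j}\,m_{y+e_l}}\le e^{4n-W}e^{\psi(\theta)}.$$
The omitted cells thus make up a fraction at most $e^{6n-W}$ of the sum. This is accurate enough if $k\le W/2$. If $k>W/2$, we can list all $4^n$ cells in time polynomial in $k$. The same argument applies with some coordinates of $y$ fixed, which gives the marginal probabilities.

*Part 3.* The point $t/N=\frac12\mathbf 1$ is interior to the cube, so the MLE exists. Here $b_y=2y-\mathbf 1$, and $\hat m=\exp(c+B\hat\theta/2)$ satisfies $B^\top\hat m=0$. Define $s\in[-2n,0]$ by
$$e^{-2s}=1+(e^{4n}-1)\,|\mathcal Y|\Big/\binom{2n}{n+1}. \tag{14}$$

Consider the table $m=\exp(c+sB\mathbf 1/2)$, whose entries are $\exp(c_y+s\nu(y))$. By (14), the levels $1$ and $-1$ have equal total mass, which is at least $e^{-3W}$. The levels with $|\nu|\ge2$ have total mass at most $e^{-4W+O(n^2)}$. We can therefore multiply level $-1$ by a factor within $e^{-W+O(n^2)}$ of $1$ so as to make $\sum_y\nu(y)m_y=0$.

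After this change, the vector $e=B^\top m$ is orthogonal to $\mathbf 1$. Level $0$ contributes nothing to it, by symmetry, so $\|e\|_\infty\le e^{-3W+O(n^2)}$.

Again by symmetry, $\sum_{\nu(y)=0}b_yb_y^\top$ acts on $\mathbf 1^\perp$ as a scalar $\mu\ge1$. Replace the entries $m_y=1$ on level $0$ by $1-b_y^\top e/\mu$. For large $n$ the resulting table $m'$ is positive, and
$$B^\top m'=0,\qquad\log m'=c+sB\mathbf 1/2+f,\qquad\|f\|_\infty\le e^{-W+O(n^2)}.$$
Apply lemma 3.1 to $m'$ and $\hat m$. Since $\Delta(B)\le(2n)!$ and $\|Bx\|_\infty=\|x\|_1$, we obtain
$$\|\hat\theta-s\mathbf 1\|_\infty\le e^{-W+O(n^2)}.$$

If $\mathcal Y$ is empty, then $s=0$. Otherwise $e^{-2s}\ge e^{4n}/4^n$, so $s\le-1.3n$. An error of $n/2$ distinguishes the two cases. By (14), an error of $O(8^{-n})$ in $s$ gives an error of $O(2^{-n})$ in $|\mathcal Y|$, which determines that integer. ■

**Remark.** In these models the margins needed for a step of iterative proportional scaling are easy to compute, while the line search along $\mathbf 1$ is hard. The proof uses offsets of exponential magnitude. We do not know whether a similar separation holds for hierarchical models without offsets.

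## Appendix: Results from Algorithmic Convexity

We use three results of Grötschel et al. (1988), in the following forms.

**Theorem A.1 (Ellipsoid method; their theorem 3.2.1).** *Suppose that a routine returns, for each rational $y\in\mathbb R^n$, a rational vector $w$ with $\|w\|_\infty=1$. Let $R\ge1>\rho>0$. With polynomially many calls and bit operations in $n$ and $\log(R/\rho)$, one can choose query points such that no cube of radius $\rho$ in $[-R,R]^n$ lies in all the half-spaces $\{y':w^\top(y'-y)\le0\}$.*

**Theorem A.2 (Affine hull; their theorems 6.4.9 and 6.5.5).** *Let a nonempty polytope in $\mathbb R^d$ be defined by rational inequalities, each of length at most $\varphi$. Given a separation routine, one can find affinely independent points of the polytope spanning its affine hull, with polynomially many calls and bit operations in $d$ and $\varphi$.*

**Theorem A.3 (Continued fractions; their theorem 5.1.9).** *Given a rational number and a positive integer $\Gamma$, a nearest fraction with denominator at most $\Gamma$ can be found in polynomial time.*
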